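# A Memoryless Rounding Rule for Generalized Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized caching is the problem of managing a cache of capacity $k$ online when pages have arbitrary sizes $w_p\ge 1$ and fetching costs $c_p$. The optimal randomized competitive ratio $\Theta(\log k)$ is reached by rounding a fractional solution $x$, and the known rounding maintains a distribution over $k^2$ cache states. We show that the actual cache state is enough. Evict the pages with $x_p>1/8$, and let $\Delta$ be the amount by which the other pages seen so far, cached or not, exceed the capacity. Then, while the cache overflows, evict page $p$ with probability proportional to $\min\{w_p,\Delta\}\,x_p/c_p$. Against an oblivious adversary, this rule loses only a constant factor for every monotone online solution of the knapsack cover relaxation.

This gives an $O(\log k)$-competitive algorithm that stores $O(k)$ numbers and uses amortized $O(\log^2k)$ arithmetic operations per request. The same rule gives an $O(\log k\log d)$-competitive algorithm for a cache with any number of capacity constraints, if every page takes part in at most $d\ge2$ of them.

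**Key Words and Phrases:** Online rounding, knapsack cover inequalities, quasi-uniform sampling

## 1 INTRODUCTION

An instance of the *generalized caching problem* consists of a capacity $k\ge2$ and a sequence of requests to pages. Page $p$ has a size $w_p\in[1,k]$ and a fetching cost $c_p$. A requested page must be in the cache, the cached pages may have total size at most $k$, and we want to minimize the total fetching cost. Unit sizes give *weighted caching*, and unit sizes with unit costs give *paging*. We study the *online* problem against an oblivious adversary: the requests are fixed in advance but revealed one at a time.

For paging, an asymptotically optimal algorithm is easy to state and to run, since it suffices to evict a random unmarked page [14]. With non-uniform costs, the known asymptotically optimal algorithms look very different. They compute a fractional solution and maintain a whole distribution over cache states that agrees with it. Only one of these states is the real cache. The others are simulated, because pages have to be exchanged between states to keep the distribution balanced.

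Adamaszek, Czumaj, Englert, and Räcke [1] brought the number of states down to $k^2$. We ask whether it can be brought down to one. Call a rounding rule *memoryless* if the distribution of every eviction depends only on the current cache content and the current fractional solution. Can a memoryless rule lose only a constant factor?

### 1.1 Related Work

Deterministic algorithms cannot be better than $k$-competitive [19]. A ratio of $O(k)$ is achieved for generalized caching by GreedyDual-Size and Landlord [9, 21], which need only a priority queue. Randomized algorithms face a lower bound of $\Omega(\log k)$ [14]. Bansal, Buchbinder, and Naor matched this bound for weighted caching [2] and obtained $O(\log^2k)$ for generalized caching [3]. Adamaszek et al. [1] closed the gap. Coester and Cosson [12] recently showed that distributions over $O(k^2)$ states also suffice for the $k$-server problem on hierarchically separated trees.

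Rounding without a distribution has so far come at a price. Bansal, Naor, and Talmon [4] give such a method for pages of unit size, in a more general multi-level model. It loses a factor $O(\log k)$ and is therefore $O(\log^2k)$-competitive. Doron-Arad and Naor [13] handle supermodular capacity constraints with a polylogarithmic loss that also depends on the costs and on the total size of all pages. Table 1 compares the methods for a single capacity constraint.

| | page sizes | loss in rounding | states maintained |
|---|---|---|---|
| [2] | uniform | $O(1)$ | a distribution |
| [3] | arbitrary | $O(\log k)$ | a distribution |
| [1] | arbitrary | $O(1)$ | $k^2$ |
| [4] | uniform | $O(\log k)$ | one |
| **this paper** | **arbitrary** | $\boldsymbol{O(1)}$ | **one** |

Table 1. Online rounding methods for arbitrary fetching costs.

Our rule resembles the Harmonic algorithm of Raghavan and Snir [18], which evicts with probability proportional to $1/c_p$ and is $k$-competitive for weighted caching. They also show that an algorithm with no memory at all cannot beat $k$. Our algorithm does remember the fractional solution, which is a deterministic function of the requests.

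### 1.2 Result and Techniques

We prove that the rule in the abstract loses only a constant factor (Theorem 3.1). Together with a discretized version of the fractional algorithm of [3], it is $O(\log k)$-competitive with $O(k)$ space and amortized $O(\log^2k)$ time per request, counting arithmetic operations at unit cost (Theorem 3.7). To our knowledge, no $O(\log k)$-competitive algorithm with polylogarithmic time per request was known, even for weighted caching. Unlike the algorithm of [1], ours draws fresh random bits as it runs. We have not optimized the constant factor, and the one given by the proof is large.

The proof carries over to several resources and to sizes that change over time (Theorem 4.1). If sizes are fixed and every page uses at most $d\ge2$ resources, the ratio is $O(\log k\log d)$, whereas running [1] once per resource gives $O(d\log k)$. No rounding method can avoid the factor $\log d$ for this relaxation. Bounds of the same form are known for online covering programs with sparse rows and columns [15], but in caching a variable appears in an unbounded number of constraints.

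The analyses in [1–3] keep the probability that $p$ is missing within a bounded multiple of $x_p$. Our rule has no such invariant, since a very cheap page may be evicted almost surely although $x_p$ is tiny. Instead, we view the rule as a *deterministic* primal-dual algorithm that runs on exponentially distributed costs. Weak duality then bounds its expected cost by the expected optimum of an *offline* covering problem with these random costs. The constraints of that problem are runs of consecutive entries in a changing list, and this structure lets us bound the optimum.

The link between random choices and local-ratio algorithms goes back to Pitt [17], Bar-Yehuda [6], and Koufogiannakis and Young [16]. Exponential clocks are used for offline rounding in [8]. Our bound for the offline problem adapts the quasi-uniform sampling of Varadarajan [20] and Chan et al. [11]. Bansal and Pruhs [5] combined that technique with knapsack cover inequalities offline, and Bhore, Gupta, and Kumar [7] turned it into an online algorithm for hitting set. Here it appears only in the analysis, where it may use the entire request sequence.

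## 2 THE LINEAR PROGRAM

This section states what we need from a fractional solution and shows how to compute one. The material is essentially that of Bansal et al. [3]. We include a proof because we use a discretized version.

We assume $c_p>0$. A page of cost zero can be dropped from the cache and from all bookkeeping as soon as another page is requested. We charge for evictions, and $\mathrm{OPT}$ denotes the optimal eviction cost. Caches start empty, so the optimal fetching cost is at least $\mathrm{OPT}$ and also at least the total cost of the distinct pages requested. Charging for fetches therefore adds at most 1 to our competitive ratios.

Let $p_t$ be the request in step $t$, let $P(t)=\{p_1,\dots,p_t\}$, and write $W(S)=\sum_{p\in S}w_p$. An *interval* of $p$ is a maximal sequence of consecutive steps $t$ with $p\in P(t)\setminus\{p_t\}$. A *fractional solution* assigns a value $x_p(t)\in[0,1]$, the evicted fraction, to every $p\in P(t)$. We require $x_{p_t}(t)=0$, and we require *monotonicity*: $x_p(t)$ does not decrease within an interval. Each interval of $p$ contributes $c_p$ times its last value of $x_p$ to $\mathrm{cost}(x)$.

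The relaxation in [1, 3] consists of the knapsack cover inequalities [10]

$$\sum_{p\in S}\min\{w_p,\,W(S)-k\}\;x_p(t)\ \ge\ W(S)-k$$

for all $t$ and all $S\subseteq P(t)$ with $W(S)>k$. We need only one of them per step, and we allow sizes to be rounded. Fix numbers $v_p$ with $w_p\le v_p\le2w_p$. The rule in the abstract uses $v_p=w_p$. In step $t$ let

$$S=\{p\in P(t): x_p\le 1/8\},\qquad \Delta=W(S)-k,\qquad a_p=\min\{v_p,\Delta\},$$

where we omit $t$ from the notation.

**Definition 2.1.** *A fractional solution is* admissible *if in every step with $\Delta>0$*

$$\sum_{p\in S}a_px_p\ \ge\ \Delta. \tag{1}$$

Every fractional solution that satisfies the knapsack cover inequalities is admissible.

Procedure 1 computes an admissible solution directly. Let $L=\lceil\log_2(k+1)\rceil$. Every page has a *level* $\ell_p\in\{0,\dots,L\}$. We set $x_p=0$ at level 0 and $x_p=2^{\ell_p-L-2}$ otherwise, so $S$ consists of the pages of level less than $L$. A page moves up one level whenever the *rent* $u_p$ that it has paid reaches $c_p$.

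**Procedure 1** update-fractional($t$)

```
put p_t into S, and set its level and its rent to 0
while Δ > 0 and (1) is violated do       {Δ and a_p refer to the current S}
    increase a clock θ, and increase u_p at rate a_p for all p in S \ {p_t},
        until u_q = c_q for some page q
    u_q := 0;  ℓ_q := ℓ_q + 1            {q is promoted}
    if ℓ_q = L then remove q from S
end while
```

**Theorem 2.2.** *Procedure 1 generates an admissible solution with $\mathrm{cost}(x)\le 2L\cdot\mathrm{OPT}$.*

*Proof.* If $\Delta>0$, then $S$ contains a page other than $p_t$. Hence every iteration promotes a page, the loop terminates, and the solution is admissible. Let $D=\int\Delta\,d\theta$, taken over the whole run.

Whenever $\Delta>0$ we have $\sum_{p\in S}a_p\le2(k+1)\Delta$. For $\Delta\ge1$ this holds because the sum is at most $2W(S)=2(k+\Delta)$. For $\Delta<1$ it holds because $|S|\le W(S)<k+1$.

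A promotion increases $x_p$ by at most $x_p+\eta$, where $\eta=2^{-L-1}\le\frac1{2(k+1)}$. It is preceded by rent $c_p$ paid at the old value of $x_p$. Since (1) is violated while the clock runs,

$$\mathrm{cost}(x)\le\int\sum_{p\in S}a_p(x_p+\eta)\,d\theta\le 2D .$$

Let $O$ be the optimal cache after step $t$. At any moment of this step, the pages in $S\setminus O$ differ from $p_t$ and have total size at least $\Delta$. They therefore pay rent at a total rate of at least $\Delta$. The optimal solution has evicted each of them in its current interval, and a page $p$ pays at most $Lc_p$ per interval. Thus $D\le L\cdot\mathrm{OPT}$. □

## 3 THE ONLINE ALGORITHM

In each step the algorithm updates $x$ and then applies Procedure 2 to its cache content $C$. The set $C$ may be too large during the procedure; physically, $p_t$ is loaded after the evictions. We call an iteration of the loop a *draw*.

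**Procedure 2** round($t$)

```
add p_t to C if it is missing
evict every page p in C with x_p > 1/8
while W(C) > k do
    evict one page of C, choosing p with probability proportional to a_p·x_p / c_p
end while
```

**Theorem 3.1.** *Fix a request sequence and an admissible solution $x$, both independent of the random choices of Procedure 2. Then every draw is well defined, the cache is valid after every step, and the expected eviction cost is $O(\mathrm{cost}(x))$.*

Section 3.1 shows that an overflowing cache contains many candidates for eviction. Section 3.2 uses this to bound the cost of the draws by an offline covering problem, and Section 3.3 bounds the optimum of that problem. Section 3.4 gives the implementation.

### 3.1 Ensuring that a Page can be Evicted

Split every interval of a page $p$ according to the integer $j\ge3$ for which $x_p\in(2^{-j-1},2^{-j}]$, ignoring the steps with $x_p=0$ or $x_p>1/8$. Each non-empty part is a *token* $e$, with *mass* $m_e=2^{-j}$ and cost $c_e=c_p$. A token is *active* during its steps, which are consecutive by monotonicity. In any step, the active tokens correspond one-to-one to the pages of $S$ with $x_p>0$, and we write $a_e=a_p$.

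Let $E$ be the finite set of all tokens. The masses within an interval are distinct powers of two, each at most twice the last value of $x_p$. Hence

$$\sum_{e\in E}m_ec_e\le4\,\mathrm{cost}(x). \tag{2}$$

Consider a step with $\Delta>0$. List the active tokens by non-increasing $v_p$, breaking ties by a fixed order on the pages. Repeatedly cut off the shortest prefix of mass at least $1/8$. No token has mass above $1/8$, so this produces *blocks* $B_1,\dots,B_b$ with masses in $[1/8,1/4)$, and a remainder of mass less than $1/8$. Define

$$\alpha_j=\min_{e\in B_j}a_e,\qquad X_t=\sum_{e\text{ active}}a_em_e .$$

By (1) we have $X_t\ge\sum_{p\in S}a_px_p\ge\Delta$. Tokens and blocks do not depend on the random choices. A block is *intact* if all its pages are currently in $C$.

**Lemma 3.2.** *At the start of every draw in step $t$ we have $\Delta>0$ and*

$$\sum_{j:\ B_j\text{ intact}}\alpha_j\ \ge\ X_t .$$

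*Proof.* At this moment $C\subseteq S$ and $W(C)>k$. Hence $0\le W(S\setminus C)<\Delta$.

Put $\alpha_0=\Delta$ and let $B_{b+1}$ be the remainder. Every token of $B_{j+1}$ has $a_e\le\alpha_j$, so $X_t\le\frac14\sum_{j=0}^b\alpha_j$. This means $\sum_{j=1}^b\alpha_j\ge4X_t-\Delta$.

A block $B_j$ that is not intact contains the token of a page $p\in S\setminus C$, and $\alpha_j\le a_p\le2w_p$. The blocks are disjoint, so these blocks contribute at most $2W(S\setminus C)<2\Delta$ in total. The intact blocks contribute at least $4X_t-3\Delta\ge X_t$. □

In particular, $C$ contains a page with $a_px_p>0$, so the draw is well defined. The page $p_t$ is never evicted because $x_{p_t}=0$. The procedure therefore ends with a valid cache.

### 3.2 Charging the Evictions to an Offline Problem

Let $\mathcal B$ be the family of the blocks of all steps. For every token let $\xi_e$ be an independent exponential random variable with rate $m_e$. We consider the value

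$$\mathrm{LP}(\xi)=\min\Big\{\sum_{e\in E}c_e\xi_e\,y_e\ :\ y\ge0,\ \ \sum_{e\in B}y_e\ge1\ \text{ for all }B\in\mathcal B\Big\}. \tag{3}$$

**Lemma 3.3.** *The expected total cost of the draws is at most $2\,\mathbb E[\mathrm{LP}(\xi)]$.*

*Proof.* We first generate the draws from $\xi$. Token $e$ has a *budget* $c_e\xi_e$ and a *load* $z_e$, initially zero. To perform a draw we run a clock. While it runs, the load of the active token $e$ of each page $p\in C$ with $x_p>0$ grows at rate $a_px_p/m_e$. When a load reaches its budget, the clock stops, the token is *spent*, and its page is evicted. The page stays out for the rest of its interval, so a spent token takes no part in later draws. Thus $z_e\le c_e\xi_e$ at all times.

The budget of $e$ is exponential with rate $m_e/c_e$. Condition on the outcomes and durations of all earlier draws. By the memorylessness of the exponential distribution and induction, the remaining budgets of the unspent tokens are independent and have their original distributions. In the next draw, the times that the cached pages need to reach their budgets are therefore independent exponentials with rates

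$$\lambda_p=\frac{m_e}{c_p}\cdot\frac{a_px_p}{m_e}=\frac{a_px_p}{c_p}.$$

With $\Lambda=\sum_{p\in C}\lambda_p$, page $p$ is evicted with probability $\lambda_p/\Lambda$, exactly as in Procedure 2.

Under the same conditioning, the expected duration of the draw is $1/\Lambda$. If the draw takes place in step $t$, its expected cost is

$$\sum_{p\in C}\frac{\lambda_pc_p}{\Lambda}=\frac1\Lambda\sum_{p\in C}a_px_p\le\frac{X_t}{\Lambda}.$$

There are at most as many draws as requests. Let the $i$-th draw take place in step $t(i)$ and have duration $\tau_i$. Summing over the draws shows that their expected cost is at most $\mathbb E\big[\sum_iX_{t(i)}\tau_i\big]$.

Now fix $\xi$, and let $y$ be any feasible solution of (3). Since $x_p>m_e/2$, the load of a token $e$ in an intact block grows at rate at least $a_e/2$. By Lemma 3.2, during a draw in step $t$ the sum $\sum_ey_ez_e$ grows at rate at least

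$$\frac12\sum_{j:\ B_j\text{ intact}}\ \sum_{e\in B_j}y_ea_e\ \ge\ \frac12\sum_{j:\ B_j\text{ intact}}\alpha_j\ \ge\ \frac{X_t}2 .$$

Hence $\sum_iX_{t(i)}\tau_i\le2\sum_ey_ez_e\le2\sum_ec_e\xi_ey_e$. We choose $y$ optimal for this $\xi$ and take expectations. □

### 3.3 Solving the Offline Problem

The solution $y_e=8m_e$ is feasible for (3), but its expected cost $8\sum_ec_e$ is far too large. A good solution has to prefer tokens with small $\xi_e$. We construct one from the following property, which is a bound on the shallow-cell complexity in the sense of [11].

**Definition 3.4.** *A family $\mathcal B$ of subsets of $E$ is $\varphi$-*sparse *if, for every $A\subseteq E$ and every integer $h\ge1$, there are at most $\varphi|A|h^2$ distinct sets $B\cap A$ with $B\in\mathcal B$ and $1\le|B\cap A|\le h$.*

**Claim 3.5.** *The family of blocks is $2$-sparse.*

*Proof.* Follow the sorted list of the active tokens of $A$ over time. Every non-empty set $B\cap A$ is, in some step, a run of consecutive entries of this list. The list starts empty and changes by at most $2|A|$ single insertions and deletions. A run created by an insertion contains the new entry, and a run created by a deletion contains both neighbors of the deleted entry. So one operation creates at most $j$ runs of length $j$, and at most $\sum_{j\le h}j\le h^2$ runs of length at most $h$. □

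**Lemma 3.6.** *Let $\mathcal B$ be a $\varphi$-sparse family on a finite set $E$, where $\varphi\ge1$. Let $c_e\ge0$ and $m_e>0$, and suppose that $\sum_{e\in B}m_e\ge1$ for all $B\in\mathcal B$. If the $\xi_e$ are independent exponentials with rates $m_e$, then*

$$\mathbb E[\mathrm{LP}(\xi)]\le O(\log(2\varphi))\sum_{e\in E}m_ec_e .$$

*Proof.* Give every $e$ an independent Poisson process of *points* on $[0,\infty)$ with rate $m_e$, and let $\xi_e$ be the position of its first point. A point of $e$ is said to lie in $B$ if $e\in B$. Put $n=\lceil32\ln(2\varphi)\rceil$, and for $i\ge0$ put

$$s_i=4n\cdot16^i,\qquad h_i=n\,(2\cdot16^i-8^i).$$

Let $\Pi_i$ be the set of points with position at most $s_i$. Call $B$ *rich at stage $i$* if at least $h_i$ points of $\Pi_i$ lie in $B$.

The number of these points is Poisson with mean at least $s_i\ge2h_i$. By Chebyshev's inequality, $B$ fails to be rich at stage $i$ with probability at most $4/s_i$. So almost surely every $B$ is rich at some stage. It is then either rich at stage 0, or, for some $i\ge 0$, rich at stage $i+1$ but not at stage $i$. We cover the sets of the second kind by marking points.

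*Ordering the points.* Fix $i\ge0$ and write $h=h_{i+1}$. Condition on the number of points that each $e$ has in $\Pi_{i+1}$, and label these points in a uniformly random order. The labeled points have independent uniform positions in $[0,s_{i+1}]$. Hence they belong to $\Pi_i$ independently, each with probability $1/16$. The following ordering is chosen without looking at the positions.

For $Q\subseteq\Pi_{i+1}$ and $B\in\mathcal B$, call the set of points of $Q$ that lie in $B$ a *cell* of $Q$ if it has exactly $h$ points. Let $A$ be the set of elements with a point in $Q$. A cell is determined by $B\cap A$, and $1\le|B\cap A|\le h$. So $Q$ has at most $\varphi|Q|h^2$ cells, and if $Q$ is non-empty, some point belongs to at most $\varphi h^3$ of them. Removing such points one after another gives an ordering $\pi_1,\pi_2,\dots$ of $\Pi_{i+1}$ in which $\pi_j$ belongs to at most $\varphi h^3$ cells of $Q_j=\{\pi_j,\pi_{j+1},\dots\}$.

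*Marking points.* We mark $\pi_j$ at stage $i$ if it belongs to a cell of $Q_j$ that has fewer than $h_i$ points in $\Pi_i$. For a fixed cell, this number of points is binomial with mean

$$\mu=h/16=h_i+n8^i/2\le2n\cdot16^i .$$

By the Chernoff bound, it is below $h_i$ with probability at most $\exp\big(-(n8^i/2)^2/(2\mu)\big)\le\exp(-n4^i/16)$. Each point of $\Pi_{i+1}$ is therefore marked at stage $i$ with conditional probability at most $\varphi h^3\exp(-n4^i/16)$.

Suppose that $B$ is rich at stage $i+1$ but not at stage $i$. Let $j$ be the largest index such that at least $h$ points of $Q_j$ lie in $B$. These points form a cell of $Q_j$ that contains $\pi_j$. Fewer than $h_i$ of them are in $\Pi_i$, because $B$ is not rich at stage $i$. So $\pi_j$ is a marked point in $B$.

*Constructing the solution.* Let $y_e$ be $1/n$ times the number of points of $e$ in $\Pi_0$, plus 1 if $e$ has a point that is marked at some stage. Since $h_0=n$, this solution is almost surely feasible.

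If $e$ has a point in $\Pi_i$, then $\xi_e\le s_i$. The expected number of such points is $m_es_i$. Thus

$$\mathbb E[\xi_ey_e]\le m_e\Big(\frac{s_0^2}{n}+\varphi\sum_{i\ge0}s_{i+1}^2\,h_{i+1}^3\exp(-n4^i/16)\Big).$$

The first term in parentheses is $16n$. For the sum, write $u=n4^i$, so that $h_{i+1}\le s_{i+1}\le64u^2$. There is an absolute constant $K$ with $(64u^2)^5\le K\exp(u/32)$ for all $u\ge0$. The second term is therefore at most

$$K\varphi\sum_{i\ge0}\exp(-n4^i/32)\le K\varphi\sum_{j\ge1}(2\varphi)^{-j}\le K .$$

We conclude that $\mathbb E[\mathrm{LP}(\xi)]\le(16n+K)\sum_em_ec_e$. □

*Proof of Theorem 3.1.* Validity was shown in Section 3.1. The second line of Procedure 2 evicts a page at most once per interval, and only if $x_p>1/8$. This costs at most $8\,\mathrm{cost}(x)$.

For the draws, apply Lemma 3.6 and Claim 3.5 with the masses $8m_e$ and the variables $\xi_e/8$. This gives $\mathbb E[\mathrm{LP}(\xi)]=O(\sum_em_ec_e)$. By Lemma 3.3 and (2), the expected cost of the draws is $O(\mathrm{cost}(x))$. □

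### 3.4 Implementing the Algorithm

We count an arithmetic operation, a comparison, or the toss of a coin with a given bias as one operation.

**Theorem 3.7.** *With $v_p=2^{\lceil\log_2w_p\rceil}$, Procedures 1 and 2 form an $O(\log k)$-competitive algorithm for generalized caching against an oblivious adversary. It stores $O(k)$ numbers and page identifiers, and it serves any $T$ requests with $O(T\log^2k)$ operations.*

*Proof.* The competitive ratio follows from Theorems 2.2 and 3.1.

*Space.* Nothing is stored about pages outside $S$. If $\Delta>0$ at the end of a step, then (1) gives $\Delta\le2W(S)/8=(k+\Delta)/4$, so $\Delta\le k/3$. Hence $|S|\le4k/3+1$ at all times.

*Data structures.* We keep $S$ in a balanced search tree and maintain $W(S)$ and $W(C)$. The pages with $v_p=2^j$ form *class* $j$. There are $O(\log k)$ classes, and all pages of class $j$ have $a_p=\min\{2^j,\Delta\}$. For each class we store:

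- the sum of $x_p$ over its pages in $S$;
- a counter $R_j$ that grows at rate $\min\{2^j,\Delta\}$ with the clock $\theta$;
- a heap of its pages in $S$, keyed by the value of $R_j$ at which they are next promoted (the page $p_t$ is kept out of the heap during step $t$);
- a balanced tree of its pages in $C$, with subtree sums of $x_p/c_p$.

*Time.* One scan over the classes suffices to test (1), to find the next promotion, or to advance the counters. A promotion changes $O(1)$ heap and tree entries, and the promoted page is evicted at once if it is cached and leaves $S$. So an iteration of Procedure 1 takes $O(\log k)$ operations. There are at most $L$ promotions per interval, and at most $T$ intervals.

A draw chooses class $j$ with probability proportional to $\min\{2^j,\Delta\}$ times the sum at the root of its tree, and then descends that tree. This takes $O(\log k)$ operations, and there are at most $T$ draws. The remaining work is $O(\log k)$ per request. □

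## 4 SEVERAL RESOURCES AND CHANGING SIZES

Suppose that the cache has finitely many *resources*, each of capacity $k$. In step $t$, page $p$ occupies $w_{p,r}(t)\in\{0\}\cup[1,k]$ units of resource $r$. These sizes are fixed in advance and revealed in step $t$. After the step, the cache must contain $p_t$ and respect every capacity.

Let $v_{p,r}$ be the current size rounded up to a power of two, with zero left unchanged. The set $S$ is defined as before. For each resource let

$$\Delta_r=\sum_{p\in S}w_{p,r}-k,\qquad a_{p,r}=\min\{v_{p,r},\Delta_r\}.$$

A solution is now admissible if (1) holds, with these coefficients, for every $r$ with $\Delta_r>0$. Each iteration of Procedure 1 uses the first resource whose inequality is violated. Each draw of Procedure 2 uses the first resource that overflows. Both loops run until no such resource remains.

**Theorem 4.1.** *Suppose that every page has non-zero size in at most $d$ resources at any time, and that its vector of rounded sizes changes at most $J$ times within an interval. Against an oblivious adversary, Procedure 2 rounds any fixed admissible solution with an expected loss of $O(\log(2d(J+1)))$. Together with Procedure 1, it is $O(\log k\cdot\log(2d(J+1)))$-competitive.*

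*Proof.* The proof of Theorem 2.2 uses three facts about each moment at which the clock runs:

$$\sum_{p\in S}a_px_p<\Delta,\qquad\sum_{p\in S}a_p\le2(k+1)\Delta,\qquad\sum_{p\in S\setminus O}a_p\ge\Delta .$$

All three hold for the resource used at that moment, by the same arguments applied to the pages of non-zero size in it. Hence $\mathrm{cost}(x)\le2L\cdot\mathrm{OPT}$.

Tokens are defined as before. For every step $t$ and resource $r$ with $\Delta_r>0$, we form blocks from the active tokens with $v_{p,r}>0$, sorted by $v_{p,r}$, and we set $X_{t,r}=\sum_{e\text{ active}}a_{e,r}m_e$. Lemma 3.2 concerns a single draw, so it holds for the resource used in that draw. Lemma 3.3 then follows with $X_{t,r}$ in place of $X_t$, where $\mathcal B$ contains the blocks of all steps and resources.

It remains to bound the sparsity. Given $A\subseteq E$, follow one sorted list per resource. The active period of a token splits into at most $J+1$ parts in which its rounded sizes are constant. For each part, the token is inserted into at most $d$ lists and later deleted from them. There are at most $2d(J+1)|A|$ list operations in total, so the proof of Claim 3.5 shows that $\mathcal B$ is $2d(J+1)$-sparse. We apply Lemma 3.6 as in the proof of Theorem 3.1. □

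For fixed sizes and $d\ge2$, the ratio is $O(\log k\log d)$, whatever the total number of resources. For one resource and pages that only grow between their requests, we have $J=O(\log k)$, and the ratio is $O(\log k\log\log k)$.

The standard integrality gap for set cover shows that the dependence of the rounding loss on $d$ cannot be improved.

**Observation 4.2.** *For every $n\ge4$ there is an instance with fixed sizes and $d=2^n-1$ resources that has an admissible solution of cost $2$, although $\mathrm{OPT}\ge n$.*

*Proof.* The resources are the non-zero vectors $r\in\mathbb F_2^n$, and $k=2^{n-1}$. Every $q\in\mathbb F_2^n$ is a page of cost 1, with size 1 in resource $r$ if $\langle q,r\rangle=1$ and size 0 otherwise. Request all these pages, which fills every resource exactly. Then request a new page that has size 1 in every resource.

Setting $x_q=2^{1-n}$ for all $q\in\mathbb F_2^n$ in the last step, and zero before, is admissible and costs 2. In an integral solution, no non-zero $r$ may be orthogonal to all evicted vectors. These vectors therefore span $\mathbb F_2^n$, and there are at least $n$ of them. □
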